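# Exact Identifiability and Minimax Recovery of Causal Graphs with Polynomial Chaos Edge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects depend on measured operating parameters, their variation carries information about causal direction. The identifiability theorem of Cao (2026) for such models does not use this information, and it allows at most one Gaussian disturbance. We replace it with a necessary and sufficient condition that covers arbitrary independent noise and needs neither faithfulness nor stability. A polynomial chaos model is identifiable exactly when no edge of its transitive reduction is constant and joins two Gaussian nodes. When the condition fails, we construct all equivalent models. We also determine which linear spaces of edge functions obey this criterion. On every other space it fails, and deciding identifiability is coNP-hard. Finally, recovering a well-conditioned, bounded-degree graph on $n$ nodes with unknown order has minimax sample size $\Theta((\nu^{-4N}+\kappa^{-2})\log n)$. Here $N$ is the chaos degree, $\kappa$ is the weakest edge strength, and $\nu$ is the weakest variation in the transitive reduction. A polynomial-time algorithm attains this rate.

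## 1 Introduction

The effect of one process variable on another changes as a catalyst ages or a heat exchanger fouls. Cao (2026) models this with a linear structural equation model (SEM) whose edge weights are functions of observed parameters, expanded in polynomial chaos. The main theorem of that paper identifies the directed acyclic graph (DAG) and the edge functions when at most one disturbance is Gaussian, under additional faithfulness, stability and tail assumptions. Two Gaussian disturbances already put a system outside its scope.

Methods based on the shape of the noise begin with LiNGAM (Shimizu et al., 2006), which Cao's proof applies at each parameter value. Hoyer et al. (2008) characterize distribution equivalence for mixed Gaussian and non-Gaussian disturbances, with constant coefficients.

Methods based on heterogeneity compare environments (Ghassami et al., 2018; see Ni, 2026, for a survey). Wang et al. (2018) orient changing edges through invariant residual variances. Zhou et al. (2022) identify a Gaussian varying-coefficient model, and allow correlated noise. Both assume that the changes do not cancel in the relevant conditional variances.

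The closest result is Proposition 1 of Back and Choi (2026), which follows related work of Zhou et al. (2023). It identifies a Gaussian model if $\sum_{i\in S}b_{ij}^2/\sigma_i^2$ is nonconstant for every node $j$ and every nonempty set $S$ of its children. They observe that for polynomials this means that every edge varies. Our notion of rigidity abstracts that sum-of-squares property. Their condition is only sufficient, and one constant edge anywhere in the graph violates it.

This paper makes three contributions.

1. **An exact criterion and the full equivalence class.** We characterize identifiability for any mix of noise laws and of constant and varying edges, both with and without faithfulness (Theorem 1). We give a formula for every equivalent model (Theorem 2).

2. **A dichotomy over function spaces.** The criterion holds on rigid spaces. On every non-rigid space, it fails and the decision problem is coNP-hard (Theorem 3).

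3. **The minimax sample size.** We prove matching bounds for recovery with unknown order. The cost of weak variation has exponent exactly $4N$ (Theorem 4).

Section 2 sets up the model and the constructions, and Section 3 states the theorems. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem Formulation

Let $\xi\in\mathbb R^d$ be an observed parameter with law $\mu$. Statements about functions of $\xi$ are meant $\mu$-almost surely. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $\operatorname{sd}$ for the standard deviation under $\mu$, and $|\cdot|$ for the Euclidean norm. A *model* is a system

$$X_i=\sum_{j\in \mathrm{PA}_i}b_{ij}(\xi)X_j+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The functions $b_{ij}$ are measurable. The graph $\mathcal G$ has an edge $j\to i$ when $b_{ij}$ is not the zero function, and it is acyclic. The vector $\epsilon$ is independent of $\xi$ and has independent, nondegenerate coordinates. Put

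$$B=(b_{ij}),\qquad W=I-B,\qquad A=W^{-1},\qquad \Gamma=\{i:\epsilon_i\text{ is Gaussian}\},$$

and write $\sigma_i^2=\operatorname{Var}\epsilon_i$ when this is finite.

An *order* of a model is a topological order of its graph. Two models are *equivalent* if they give the same law of $(X,\xi)$. A model is *identifiable* if no other model is equivalent to it. It is *faithful* if, for almost every $\xi$, each conditional independence of $P(X\mid\xi)$ is a d-separation of $\mathcal G$.

### 2.2 Polynomial Chaos Representation and Rigidity

A chaos expansion of degree $N\ge1$ has the form $B(\xi)=\sum_{|\alpha|\le N}\Theta_\alpha\Psi_\alpha(\xi)$, with orthonormal polynomials $\Psi_\alpha$ and $\Psi_0=1$. Its entries lie in the space $\mathcal P_N$ of polynomials of degree at most $N$.

**Definition 1** (Rigidity). *A linear space $\mathcal V$ of functions of $\xi$ that contains the constants is rigid if the following holds for every $k$: whenever $f_1,\dots,f_k\in\mathcal V$ and $\sum_l f_l^2$ is constant, each $f_l$ is constant.*

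**Proposition 1.** *The space $\mathcal P_N$ is rigid if*

$$\text{no nonzero polynomial of degree at most }2N\text{ vanishes }\mu\text{-almost surely.} \tag{2}$$

*If $d=1$ and $\xi$ is nonconstant, then $\mathcal P_N$ is rigid if and only if the support of $\mu$ has at least $2N+1$ points.*

Condition (2) holds whenever $\mu$ has a density. It therefore covers Hermite, Legendre and Laguerre chaos.

### 2.3 Edge Reversal and the Forced Order

**Definition 2** (Free edge). *An edge $j\to i$ is irreducible if it is the only directed path from $j$ to $i$. It is free if it is irreducible, $b_{ij}$ is constant, and $i,j\in\Gamma$.*

The irreducible edges form the transitive reduction of $\mathcal G$. To *reverse* a free edge of weight $b$, put $b'=b\sigma_j^2/(b^2\sigma_j^2+\sigma_i^2)$ and replace two rows of $W$ and two disturbances:

$$W_i'=W_i+bW_j,\quad W_j'=W_j-b'W_i',\qquad \epsilon_i'=\epsilon_i+b\epsilon_j,\quad \epsilon_j'=\epsilon_j-b'\epsilon_i'. \tag{3}$$

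The new disturbances are jointly Gaussian and uncorrelated. By irreducibility, some order has $j$ immediately before $i$, and $W'$ is unit lower triangular once these two nodes are swapped. Thus (3) gives an equivalent model that contains the edge $i\to j$.

Next we record the directions that cannot change. Let $\Theta_0=\mathbb E B(\xi)$, $W_0=I-\Theta_0$ and $A_0=W_0^{-1}$. For $j\ne i$, write $j\leadsto i$ if at least one of the following holds:

- **(F1)** $[A_0(B(\xi)-\Theta_0)]_{ij}$ is not the zero function;
- **(F2)** $i\notin\Gamma$ and $[\Theta_0]_{ij}\ne0$;
- **(F3)** $j\notin\Gamma$ and $[A_0]_{ij}\ne0$.

In chaos coordinates, (F1) says that $[A_0\Theta_\alpha]_{ij}\neq0$ for some $\alpha\ne0$. Each condition requires a directed path from $j$ to $i$. The transitive closure $\prec$ of $\leadsto$ is therefore a strict partial order, which we call the *forced order*.

Let $D$ be diagonal, with $D_{ii}=\sigma_i^2$ on $\Gamma$ and $D_{ii}=1$ elsewhere, and put $\Sigma_0=A_0DA_0^\top$. For each total order $\pi$, Cholesky factorization gives a unique matrix $W_0^\pi$ that is unit lower triangular in the order $\pi$ and makes $W_0^\pi\Sigma_0(W_0^\pi)^\top$ diagonal.

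### 2.4 Learning from the Precision Function

Suppose the noise has finite variance, and let $\Sigma(\xi)=\operatorname{Cov}(X\mid\xi)$. If a node set $S$ contains the parents of all its members, then

$$K(\xi):=\Sigma_{SS}(\xi)^{-1}=W_{SS}^\top\operatorname{diag}(\sigma_i^{-2})\,W_{SS},\qquad K_{jj}=\sigma_j^{-2}+\sum_{i\in S}\frac{b_{ij}^2}{\sigma_i^2}. \tag{4}$$

So $K$ has a chaos expansion of degree $2N$. Algorithm 1 (Appendix A.8) estimates this expansion, declares $j$ a sink when $K_{jj}$ appears constant, removes the sinks, and repeats.

Removing sinks by the diagonal of a precision matrix follows Ghoshal and Honorio (2018). The estimator adapts the linear program of Cai et al. (2011) and the bias correction of Janková and van de Geer (2015) to chaos coefficients.

## 3 Theoretical Analysis

### 3.1 Assumptions and Preliminaries

**Assumption 1** (Data-generating process). *The data follow a model (1) with all $b_{ij}\in L^2(\mu)$.*

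**Assumption 2** (Edges between Gaussian nodes). *Some rigid space contains all $b_{ij}$ with $i,j\in\Gamma$.*

These assumptions concern the true model only. A competing model may have any measurable edge functions and any noise laws. Assumption 2 is automatic when $|\Gamma|\le1$, and under (2) it holds for every chaos model of degree $N$.

### 3.2 Identifiability of Parametric Causal Structures

**Theorem 1** (Exact identifiability). *Under Assumptions 1–2, the following are equivalent:*

1. *the model is identifiable, including its DAG, edge functions and noise laws;*
2. *every equivalent model has the same DAG;*
3. *there is no free edge.*

*If the model is faithful and only faithful competitors are admitted, the same equivalence holds with condition 3 replaced by: no free edge $j\to i$ satisfies $\mathrm{PA}_i=\mathrm{PA}_j\cup\{j\}$.*

The case $|\Gamma|\le1$ contains Theorem 1 of Cao (2026). The case of Gaussian noise with every edge a nonconstant polynomial recovers the conclusion of Back and Choi (2026) for such models.

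**Theorem 2** (Equivalence class). *Under Assumptions 1–2:*

*(a) A total order $\pi$ is an order of an equivalent model if and only if it extends $\prec$. That model is unique, and its coefficient matrix is*

$$B^\pi(\xi)=I-W_0^\pi A_0\,(I-B(\xi)).$$

*(b) Any two equivalent models are joined by at most $\binom n2$ reversals of free edges.*

*(c) Row $k$ of $B$ is the same in all equivalent models if and only if $j\prec k$ whenever $[\Theta_0]_{kj}\ne0$, and $k\prec i$ whenever $i\ne k$ and $[A_0]_{ik}\ne0$.*

In particular, every model equivalent to a chaos model of degree $N$ again has degree at most $N$. Restricting the competitors to such models would not change either theorem.

### 3.3 Necessity of Rigidity

**Theorem 3** (Dichotomy). *Let $\mathcal V$ be a linear space of functions of $\xi$ that contains the constants and is not rigid. Then there is a finite set of bounded nonconstant functions in $\mathcal V$ with the following property. Among models with standard Gaussian noise whose edge functions are rational multiples of these functions, some are not identifiable, and deciding identifiability is coNP-hard.*

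These models have no constant edge. Hence the criterion of Theorem 1 is valid for all models over $\mathcal V$ exactly when $\mathcal V$ is rigid. For a nonconstant scalar parameter and chaos degree $N$, Proposition 1 locates the transition. With at least $2N+1$ operating points, identifiability can be read off the transitive reduction. With fewer, deciding it is coNP-hard.

### 3.4 Finite-Sample Guarantees

**Assumption 3** (Design). *The law $\mu$ is known, has bounded support, and satisfies (2).*

Fix $\Lambda\ge4$. For $s\ge1$ and $\nu,\kappa\in(0,1]$, let $\mathcal M(n,s,\nu,\kappa)$ be the class of models on $n$ nodes such that:

- all $b_{ij}\in\mathcal P_N$, with $\|b_{ij}\|\ge\kappa$ on every edge and $\operatorname{sd}(b_{ij})\ge\nu$ on every irreducible edge;
- each node has at most $s$ neighbours in the moral graph (its parents, its children, and their other parents);
- $\mathbb Ee^{t\epsilon_i}\le e^{\Lambda\sigma_i^2t^2/2}$ for all $t$ and $i$, and the eigenvalues of $\Sigma(\xi)$ lie in $[\Lambda^{-1},\Lambda]$.

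**Theorem 4** (Minimax sample size). *Under Assumption 3, there are constants $C,c,c_0>0$, depending only on $\mu,N,\Lambda$, such that the following holds for all $n\ge4$ and $0<\delta\le1/4$.*

*(a) Suppose the number of i.i.d. samples satisfies*

$$m\ge C\,\big(\nu^{-4N}+\kappa^{-2}+s^2\big)\log(n/\delta).$$

*Then for every model in $\mathcal M(n,s,\nu,\kappa)$, with probability at least $1-\delta$, Algorithm 1 returns $\mathcal G$ and $\max_{i,j}\|\hat b_{ij}-b_{ij}\|\le C\sqrt{\log(n/\delta)/m}$. The algorithm solves at most $n^2$ linear programs and does not use $s$, $\nu$ or $\kappa$.*

*(b) Let $s\ge3$ and $\nu,\kappa\le c_0$. Any estimator that returns $\mathcal G$ with probability at least $1-\delta$ for every Gaussian model in $\mathcal M(n,s,\nu,\kappa)$ needs*

$$m\ge c\,\big(\nu^{-4N}+\kappa^{-2}\big)\log(n/\delta).$$

The bounds match whenever $s^2\le\nu^{-4N}+\kappa^{-2}$, and also for bounded $s$. The term $\kappa^{-2}$ appears in Theorem 2 of Cao (2026), whose proof analyses regression on a candidate parent set. The term $\nu^{-4N}$ is the additional cost of finding the order.

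## 4 Worked Examples

**Mostly constant graphs.** Take the complete DAG on $1,\dots,n$, with Gaussian noise and polynomial edges satisfying (2). It is identifiable exactly when the $n-1$ edges $i\to i+1$ vary. All other edges may be constant, and path effects may cancel.

**Partial identification.** Take the chain $1\to2\to3$ with standard Gaussian noise, $b_{21}=\xi$, $b_{32}=1$, and $\xi$ uniform on $[-1,1]$. The forced order is $1\prec2$ and $1\prec3$. So there is exactly one other equivalent model:

$$X_3=\xi X_1+\epsilon_3',\qquad X_2=\tfrac12\xi X_1+\tfrac12X_3+\epsilon_2',$$

with noise variances $2$ and $1/2$. This model is unfaithful. The chain is identifiable among faithful models, because $\mathrm{PA}_3\ne\mathrm{PA}_2\cup\{2\}$.

**Rotations.** Let $R(\xi)$ be the planar rotation by the angle $\xi$. Let $Z=R(\xi)Y+\epsilon_Z$, with $Y$ and $\epsilon_Z$ independent and $\mathcal N(0,I_2)$. Every edge varies, yet the model is equivalent to $Z\sim\mathcal N(0,2I)$, $Y=\frac12R^\top Z+\mathcal N(0,\frac12I)$. A polynomial of degree $N$ can imitate a rotation of amplitude $\nu$ with an orthogonality defect of order $\nu^{2N}$, and no better. This is the source of the exponent in Theorem 4.

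## 5 Conclusion

In a polynomial chaos SEM, all observational ambiguity comes from reversing constant irreducible edges between Gaussian nodes. Rigidity is exactly the property of the function space that makes this true. The chaos degree then sets the statistical cost of learning directions from variation.

The results require independent noise whose law does not depend on the parameters. We have not optimized the dependence of the constants on $\mu$ and $N$, and we do not know whether the term $s^2$ in Theorem 4 is necessary.

## References

- Back, K. and Choi, J. (2026). Bayesian learning of spatially heterogeneous causal structure in spatial transcriptomics. arXiv:2611.33094.
- Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* 7.
- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
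- Cao, L. (2026). Learning dynamic causal graphs under parametric uncertainty via polynomial chaos expansions.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Ghassami, A., Kiyavash, N., Huang, B. and Zhang, K. (2018). Multi-domain causal structure learning in linear systems. *NeurIPS*.
- Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Hoyer, P. O. et al. (2008). Causal discovery of linear acyclic models with arbitrary distributions. *UAI*.
- Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics* 9.
- Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
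- Ni, Y. (2026). Causal discovery beyond conditional independence. arXiv:2610.23543.
- Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y., Squires, C., Belyaeva, A. and Uhler, C. (2018). Direct estimation of differences in causal graphs. *NeurIPS*.
- Zhou, F., He, K. and Ni, Y. (2022). Causal discovery with heterogeneous observational data. arXiv:2201.12392.
- Zhou, F., He, K. and Ni, Y. (2023). Individualized causal discovery with latent trajectory embedded Bayesian networks. *Biometrics* 79.

## A Appendix

### A.1 Proof of Polynomial Rigidity (Proposition 1)

Under (2), an almost sure identity $\sum_lf_l^2=c$ with $f_l\in\mathcal P_N$ is an identity of polynomials. Suppose the largest degree $r$ among the $f_l$ is positive. Then the squares of their homogeneous parts of degree $r$ sum to zero, which is impossible. For $d=1$, condition (2) holds when the support has at least $2N+1$ points.

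Now suppose the support is $\{t_1,\dots,t_k\}$ with $2\le k\le2N$. If $k\le N+1$, interpolation gives a nonconstant $\pm1$-valued element of $\mathcal P_N$, so rigidity fails.

Otherwise put $q(t)=(t-t_1)^{2N-k}\prod_l(t-t_l)$. For small $c>0$, the polynomial $1+cq$ is positive on $\mathbb R$. Pairing its conjugate roots gives $1+cq=f_1^2+f_2^2$ with $\max_l\deg f_l=N$. This sum equals $1$ on the support. A polynomial of degree $N$ cannot be constant on $k>N$ points, so rigidity fails again. □

### A.2 Equivalent Models Differ by a Constant Matrix

We use the Darmois–Skitovich theorem (Kagan et al., 1973, Chapter 3). It states that if the $\epsilon_k$ are independent, and $\sum a_k\epsilon_k$ is independent of $\sum a_k'\epsilon_k$, then $\epsilon_k$ is Gaussian whenever $a_ka_k'\ne0$.

**Lemma 1.** *Under Assumptions 1–2, every equivalent model satisfies $\tilde W=MW$ for a constant matrix $M=I_{\Gamma^c}\oplus M_\Gamma$ with $MDM^\top$ diagonal. It has the same Gaussian nodes and satisfies Assumptions 1–2.*

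*Proof.* For almost every value of $\xi$, the invertible matrix $M(\xi)=\tilde W(\xi)A(\xi)$ satisfies $M(\xi)\epsilon\overset d=\tilde\epsilon$. Fix such a value in Steps 1 and 2.

**Step 1: Non-Gaussian disturbances do not mix.** By Darmois–Skitovich, each column $k\notin\Gamma$ of $M$ has exactly one nonzero entry $c_k$, in some row $\rho(k)$. The map $\rho$ is injective because $M$ is invertible. The other $|\Gamma|$ rows are supported on $\Gamma$ and are linearly independent. The corresponding coordinates of $M\epsilon$ therefore determine $\epsilon_\Gamma$.

Coordinate $\rho(k)$ has the form $c_k\epsilon_k+U$ with $U=v^\top\epsilon_\Gamma$. It is independent of the other coordinates, and hence of $U$. The characteristic functions then satisfy

$$\varphi_{c_k\epsilon_k}=\varphi_{c_k\epsilon_k+U}\,\varphi_{-U}=\varphi_{c_k\epsilon_k}\,|\varphi_U|^2.$$

So $|\varphi_U|=1$ near zero, which forces $v=0$.

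**Step 2: They stay at their own nodes.** By Step 1, row $\rho(k)$ of $\tilde W=MW$ is $c_k$ times row $k$ of $W$. Also, column $k$ of $A=\tilde AM$ is $c_k$ times column $\rho(k)$ of $\tilde A$. Thus

$$\tilde W_{\rho(k)l}\,\tilde A_{l\rho(k)}=W_{kl}A_{lk}\qquad\text{for all }l.$$

By acyclicity, the two sides equal $\mathbf 1\{l=\rho(k)\}$ and $\mathbf 1\{l=k\}$. So $\rho(k)=k$, and the unit diagonals give $c_k=1$.

Therefore $M(\xi)=I_{\Gamma^c}\oplus M_\Gamma(\xi)$, and the Gaussian nodes of the two models agree. Moreover $M_\Gamma(\xi)D_{\Gamma\Gamma} M_\Gamma(\xi)^\top$ equals the constant diagonal matrix $\tilde D=\operatorname{Cov}(\tilde\epsilon_\Gamma)$.

**Step 3: The Gaussian block is constant.** List $\Gamma$ in an order of the competing model, and put

$$F=D_{\Gamma\Gamma}^{-1/2}W_{\Gamma\Gamma},\qquad \tilde F=\tilde D^{-1/2}\tilde W_{\Gamma\Gamma}.$$

Then $F$ has entries in a rigid space $\mathcal V$, the matrix $\tilde F$ is lower triangular with constant positive diagonal, and $F^\top F=\tilde F^\top\tilde F$. We show by induction on the size $g$ that these three properties imply $\tilde F=OF$ for a constant orthogonal matrix $O$. The case $g=0$ is empty.

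The last column of $\tilde F$ is $ce_g$ for a constant $c>0$. So the last column of $F$ has constant norm $c$, and by rigidity it is a constant vector. Multiply $F$ on the left by a constant orthogonal matrix so that this column becomes $ce_g$. The entries stay in $\mathcal V$.

Row $g$ of the identity $F^\top F=\tilde F^\top\tilde F$ now shows that $F$ and $\tilde F$ have the same last row. Their leading blocks of size $g-1$ therefore have the same three properties, and the induction hypothesis applies.

Since $F$ is invertible, $M_\Gamma=\tilde D^{1/2}OD_{\Gamma\Gamma}^{-1/2}$ is constant. Assumptions 1–2 for the competitor follow from $\tilde W=MW$ and $\tilde W_{\Gamma\Gamma}=M_\Gamma W_{\Gamma\Gamma}$. □

### A.3 Proof of the Equivalence Class Description (Theorem 2)

We start with three observations. First,

$$A_0W=I-A_0(B-\Theta_0), \tag{5}$$

and this matrix has unit diagonal by acyclicity.

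Second, row $k$ of $W_0^\pi$ is characterized by the normal equations. It is the unique $w^\top$ with $w_k=1$, with $w_l=0$ for $l$ after $k$, and with $(\Sigma_0w)_l=0$ for $l$ before $k$. When $w^\top$ is row $k$ of $W_0$, we have $\Sigma_0w=D_{kk}A_0e_k$. Hence $W_0^\pi$ and $W_0$ have the same row $k$ if and only if

$$[\Theta_0]_{kl}=0\ \text{ for }l\text{ after }k,\qquad [A_0]_{lk}=0\ \text{ for }l\text{ before }k. \tag{6}$$

Third, let $j\to i$ be irreducible. Expanding $A_0=\sum_{r\ge0}\Theta_0^r$ over paths gives $[A_0]_{ij}=\mathbb Eb_{ij}$ and $[A_0(B-\Theta_0)]_{ij}=b_{ij}-\mathbb Eb_{ij}$. Consequently,

$$\text{an irreducible edge }j\to i\text{ satisfies }j\leadsto i\text{ if and only if it is not free.} \tag{7}$$

**Part (a), necessity and uniqueness.** Let an equivalent model have order $\pi$, and take $M$ from Lemma 1. Then $\tilde W_0:=\mathbb E\tilde W=MW_0$ is unit lower triangular in $\pi$. So is $A_0W=\tilde W_0^{-1}\tilde W$. By (5), $\pi$ respects (F1).

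For $k\notin\Gamma$, the matrices $W_0$ and $\tilde W_0$ share row $k$, and $A_0=\tilde W_0^{-1}M$ shares column $k$ with $\tilde W_0^{-1}$. So $\pi$ respects (F2) and (F3).

Finally, $\tilde W_0\Sigma_0\tilde W_0^\top=MDM^\top$ is diagonal. Thus $\tilde W_0=W_0^\pi$ and $M=W_0^\pi A_0$. This determines $\tilde W$, and with it the law of the noise $\tilde WX$.

**Part (a), existence.** Let $\pi$ extend $\prec$, and put $M=W_0^\pi A_0$. By (5) and (F1), $MW$ is unit lower triangular in $\pi$.

For $k\notin\Gamma$, conditions (F2) and (F3) give (6), so row $k$ of $M$ is $e_k^\top$. Since $MDM^\top$ is diagonal, $M_{ik}D_{kk}=0$ for $i\ne k$. Hence $M=I_{\Gamma^c}\oplus M_\Gamma$, and $M_\Gamma\epsilon_\Gamma$ is Gaussian with nonsingular diagonal covariance. The vector $M\epsilon$ thus has independent nondegenerate coordinates, and $MWX=M\epsilon$ is an equivalent model.

**Part (b).** Take orders $\pi$ and $\pi'$ of the two models. Repeatedly swap an adjacent pair of $\pi$ that $\pi'$ orders the other way. Such a pair is incomparable in $\prec$, so every intermediate order extends $\prec$. We reach $\pi'$ in at most $\binom n2$ swaps.

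Consider one swap, with $j$ immediately before $i$. If the current model has no edge $j\to i$, then it has both orders, and by uniqueness it does not change. Otherwise the edge is irreducible. The current model satisfies Assumptions 1–2 by Lemma 1, so (a) and (7), applied to that model, show that the edge is free. Its reversal (3) has the swapped order, and by uniqueness it is the next model.

**Part (c).** With $M=W_0^\pi A_0$, the matrices $MW$ and $W$ share row $k$ exactly when $e_k^\top M=e_k^\top$. This is equivalent to (6). A partial order is the intersection of its linear extensions, so (6) holds for all extensions of $\prec$ exactly under the stated condition. □

### A.4 Proof of Exact Identifiability (Theorem 1)

Condition 1 implies condition 2, and the reversal (3) shows that 2 implies 3.

Assume condition 3. The irreducible edges generate the ancestor relation of $\mathcal G$, so by (7) this relation equals $\prec$. By Theorem 2(a), any order of an equivalent model is then an order of $\mathcal G$. Uniqueness gives condition 1.

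For the faithful case, call an edge $j\to i$ *covered* if $\mathrm{PA}_i=\mathrm{PA}_j\cup\{j\}$. We use two results of Chickering (1995):

- Reversing a covered edge of a DAG gives a Markov equivalent DAG.
- If $\mathcal G\ne\tilde{\mathcal G}$ are Markov equivalent, then some covered edge of $\mathcal G$ has the opposite direction in $\tilde{\mathcal G}$.

Suppose a different faithful model is equivalent to the true one. Its graph is Markov equivalent to $\mathcal G$ by faithfulness, and it differs from $\mathcal G$ by the uniqueness in Theorem 2(a). So it reverses some covered edge $j\to i$. This edge is irreducible, since a longer path from $j$ to $i$ would pass through a parent of $j$. By Theorem 2(a) and (7), it is free.

Conversely, apply (3) to a free covered edge. The new graph differs from $\mathcal G$, and it is a subgraph of the DAG $\mathcal G'$ obtained by reversing only that edge. Every conditional independence of $P(X\mid\xi)$ is a d-separation of $\mathcal G$, hence of $\mathcal G'$, and hence of the subgraph. So the new model is faithful. □

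### A.5 Proof of the Dichotomy (Theorem 3)

**Step 1: A nonconstant orthogonal matrix.** Choose $f_1,\dots,f_p\in\mathcal V$, not all constant, with $\sum f_l^2=1$. Use the standard Clifford recursion

$$Q_1=(f_1),\qquad Q_l=\begin{pmatrix}Q_{l-1}&f_lI\\ f_lI&-Q_{l-1}\end{pmatrix}.$$

Each $Q_l$ is symmetric and $Q_l^2=(f_1^2+\dots+f_l^2)I$. So $Q=Q_p\oplus(1)$ is a nonconstant orthogonal matrix, of some size $r\ge2$, with entries in $\mathcal V$.

**Step 2: General position.** We find constant $U,V\in SO(r)$ such that, for $R=UQV$, the function

$$h_{l,L}=\sum_{k\in L}R_{lk}^2$$

is nonconstant for every $l$ and every nonempty proper subset $L\subset\{1,\dots,r\}$.

Take distinct points $Q',Q''$ in the support of the law of $Q(\xi)$. The matrix $Q''Q'^\top$ is not the identity and fixes $e_r$, so it is not scalar. Hence $Q'^\top x$ and $Q''^\top x$ are not parallel for some unit vector $x$.

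Given $(l,L)$, choose $U$ with $U^\top e_l=x$. Choose $V$ so that its columns indexed by $L$ span a subspace containing $Q'^\top x$ but not $Q''^\top x$. Then $h_{l,L}$ equals $1$ at $Q'$ and is smaller at $Q''$. The difference of its values at $Q'$ and $Q''$ is therefore a nonzero analytic function of $(U,V)$ on the connected manifold $SO(r)^2$.

Finitely many such functions have a common point where none vanishes. Fix $(U,V)$ at such a point. Each $h_{l,L}$ is then a continuous function of $Q$ that separates two support points, so it is nonconstant. Let $\eta>0$ be the least of their standard deviations. The entries of $R$ are bounded and nonconstant, and they form the finite set in the theorem.

**Step 3: The reduction.** Given nonzero integers $w_1,\dots,w_q$, it is NP-hard to decide whether a nonempty subfamily sums to zero. To see this, append the negative of the target to a Subset Sum instance with positive entries (Karp, 1972).

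Fix an integer $\Omega$ with $\Omega^2>32/\eta$. Put $\omega=\sum_a|w_a|$ and $t_a=\omega\Omega^a$, and define

$$u_a=t_a-\frac{w_a}{4t_a},\qquad c_{a1}=t_a+\frac{w_a}{4t_a},\qquad c_{ak}=u_a\quad(2\le k\le r).$$

These are nonzero rationals of polynomial bit length, and $c_{a1}^2=u_a^2+w_a$. Since $t_a/2\le u_a\le2t_a$,

$$\omega+\sum_{a'<a}u_{a'}^2\le 8t_a^2/\Omega^2<\eta u_a^2. \tag{8}$$

The model has standard Gaussian noise, roots $Y_{ak}$, and sinks

$$Z_l=\sum_{a,k}c_{ak}R_{lk}(\xi)Y_{ak}+\epsilon_l,\qquad l=1,\dots,r.$$

We show that it is non-identifiable exactly when a zero-sum subfamily exists.

Call a total order *admissible* if each variable has constant conditional variance given $\xi$ and its predecessors. Every order of an equivalent model is admissible, and the coefficients of that model are the regression coefficients on the predecessors. Conversely, for an admissible order the regression residuals given $\xi$ are independent centered Gaussians with constant variances, so they define an equivalent model. Non-identifiability therefore means that some admissible order puts a $Z$ before a $Y$.

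For a set $T$ of roots, let $\Delta_T$ be the diagonal matrix with entries $\sum_{a:(a,k)\in T}c_{ak}^2$. Then

$$\operatorname{Cov}(Z\mid \xi,Y_{T^c})=I+R\Delta_TR^\top. \tag{9}$$

**Step 4: A zero sum gives an admissible order.** Suppose $\sum_{a\in J}w_a=0$ with $J\ne\emptyset$. List first the roots with $a\notin J$, then all the $Z_l$, then the remaining roots.

After the first group, (9) equals the constant matrix $(1+\sum_{a\in J}u_a^2)I$. For a prefix that contains all of $Z$ and omits a set $T$ of roots, the covariance determinant is $\det(I+\Delta_T)$, which is constant. So all prefixes have constant covariance determinants. The conditional variances are their successive ratios, so the order is admissible.

**Step 5: An admissible order gives a zero sum.** Let $Z_l$ be the first sink in an admissible order, and suppose the set $T$ of roots after it is nonempty. Put $T_a=\{k:(a,k)\in T\}$. By (9), the function

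$$\sum_au_a^2\,h_{l,T_a}+\Big(\sum_{a:\,1\in T_a}w_a\Big)R_{l1}^2$$

is constant. Here $h_{l,T_a}$ equals $0$ if $T_a$ is empty and $1$ if $T_a$ is full.

Suppose some $T_a$ is neither empty nor full, and take the largest such $a$. All the functions $h_{l,L}$ take values in $[0,1]$. So the displayed function has standard deviation at least $\eta u_a^2-\sum_{a'<a}u_{a'}^2-\omega$, which is positive by (8). This is a contradiction.

Hence each $T_a$ is empty or full. Since $R_{l1}^2$ is nonconstant, the $w_a$ with $T_a$ full sum to zero.

This proves coNP-hardness. The instance $w=(1,-1)$ gives a non-identifiable model. □

### A.6 Proof of the Upper Bound (Theorem 4a)

In this section and the next, constants depend only on $\mu,N,\Lambda$. The exponent comes from a quantitative form of rigidity.

**Lemma 2.** *Let $f=(f_1,\dots,f_k)$ have entries in $\mathcal P_N$, with $\mathbb E|f|^2\le\Lambda$. Then, with $C$ independent of $k$,*

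$$\sum_l\operatorname{Var}f_l\le C\operatorname{sd}(|f|^2)^{1/N}.$$

*Proof.* Let $\eta=\operatorname{sd}(|f|^2)$. The case $\eta\ge1$ is immediate, and the case $\eta=0$ is Proposition 1. Assume $0<\eta<1$.

By (2), $\|\cdot\|$ is a norm on the polynomials of degree at most $2N$. The coefficients of $|f|^2-\mathbb E|f|^2$ are therefore at most $C\eta$ in absolute value. It follows that

$$|f(x)|^2\le\Lambda+C\eta\max(1,|x|)^{2N}\qquad\text{for all }x\in\mathbb R^d.$$

Put $\rho=\eta^{-1/(2N)}>1$. Then $|f(\rho x)|^2\le C$ on the unit ball.

Write $f(x)=\sum_\beta a_\beta x^\beta$. On $\mathcal P_N$, the coefficient norm is equivalent to the $L^2$ norm on the unit ball. Applying this to each coordinate of $f(\rho x)$ and summing gives $\sum_\beta\rho^{2|\beta|}|a_\beta|^2\le C$. Hence

$$\sum_l\operatorname{Var}f_l\le\mathbb E|f-a_0|^2\le C\sum_{\beta\ne0}|a_\beta|^2\le C\rho^{-2}=C\eta^{1/N}.\qquad\square$$

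Let $\mathcal S$ consist of the full node set and the nonempty sets obtained from it by repeatedly deleting all sinks. There are at most $n$ such sets. They are nonrandom, and (4) holds for each. Fix $S\in\mathcal S$.

**Step 1: Population gaps.** The eigenvalues of $K$ lie in $[\Lambda^{-1},\Lambda]$. If $j$ is a sink of $S$, then $K_{jj}=\sigma_j^{-2}$ and $K_{jl}=-b_{jl}/\sigma_j^2$ for $l\ne j$. Every node is a sink of some set in $\mathcal S$, so all $\sigma_j^2$ lie in $[\Lambda^{-1},\Lambda]$. For a sink $j$, we thus have $\|K_{jl}\|\ge\kappa/\Lambda$ if $l$ is a parent, and $K_{jl}=0$ for all other $l\ne j$.

If $j$ is not a sink, let $i$ be its earliest child in $S$, in some order of $\mathcal G$. The edge $j\to i$ is irreducible, because a longer path would lie in $S$ and begin with an earlier child. Apply Lemma 2 to $f=(b_{kj}/\sigma_k)_{k\in S}$, whose variances sum to at least $\nu^2/\Lambda$. By (4), this gives $\operatorname{sd}(K_{jj})\ge c_1\nu^{2N}$.

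**Step 2: The initial estimate.** We use Bernstein's inequality (Vershynin, 2018, Section 2.8) in the following form. An average of $m'$ i.i.d. variables with bounded sub-exponential norm is within $C\sqrt{x/m'}$ of its mean with probability at least $1-2e^{-x}$, provided $x\le m'$.

Given $\xi$, each $v^\top X$ is sub-Gaussian with variance proxy at most $\Lambda^2|v|^2$. The $\Psi_\alpha$ are bounded on the support of $\mu$. So a product of two bounded linear forms in $X$ and a bounded function of $\xi$ has bounded sub-exponential norm.

Use the notation of Algorithm 1, and let $H=\mathbb E\phi\phi^\top$. Orthonormality and the eigenvalue bound give $H\succeq I/\Lambda$. Let $\theta_j$ be the vector of chaos coefficients of $Ke_j$. By (4), it has at most $s'=(s+1)\binom{2N+d}{d}$ nonzero entries. The identity $\Sigma_{SS}K=I$ gives $H\theta_j=e_{(j,0)}$.

Entry $(l,\alpha)$ of $\hat H\theta_j$ is an average of $\Psi_\alpha X_l\,(Ke_j)^\top X_S$. Take $C_1$ large, and apply a union bound over $O(n^3)$ averages. With probability at least $1-\delta/2$, for all $S\in\mathcal S$ and $j\in S$,

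$$|\hat H-H|_{\max}\le\lambda,\qquad|\hat H\theta_j-e_{(j,0)}|_\infty\le\lambda.$$

On this event $\theta_j$ is feasible. Put $z=\hat\theta_j-\theta_j$. Since $|\hat\theta_j|_1\le|\theta_j|_1$, the $\ell_1$ mass of $z$ off the support of $\theta_j$ is at most its mass on that support. So $|z|_1\le2\sqrt{s'}\,|z|$. Also $|\hat Hz|_\infty\le2\lambda$. Therefore

$$|z|^2/\Lambda\le z^\top\hat Hz+\lambda|z|_1^2\le4\lambda\sqrt{s'}\,|z|+4\lambda s'|z|^2.$$

The $s^2$ term in the sample size ensures $8\Lambda\lambda s'\le1$. Hence

$$|z|^2\le64\Lambda^2\lambda^2s'\le8\Lambda\lambda\le1.$$

The error $r_j=\hat k_j-Ke_j$ thus satisfies $|r_j(\xi)|^2\le C\lambda$ on the support of $\mu$, and $|\hat k_j(\xi)|\le C$ there.

**Step 3: Bias correction.** Condition on the first half of the sample, on the event of Step 2. Expanding $\hat k_j=Ke_j+r_j$ gives

$$(\hat k_j)_l+(\hat k_l)_j-\hat k_j^\top\Sigma_{SS}\hat k_l=K_{jl}-r_j^\top\Sigma_{SS}r_l.$$

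So $\hat K_{jl,\alpha}$ estimates $\mathbb E[K_{jl}\Psi_\alpha]$ with bias at most $C\lambda$. Its summands have bounded sub-exponential norm. Take $C_2$ large, and apply a second union bound. With conditional probability at least $1-\delta/2$,

$$\|\hat K_{jl}-K_{jl}\|\le\tau\qquad\text{for all }S\in\mathcal S\text{ and }j,l\in S.$$

**Step 4: Recovery.** The sample size ensures $2\tau<\min(c_1\nu^{2N},\kappa/\Lambda)$. By Step 1, at each $S\in\mathcal S$ the algorithm selects exactly the sinks and their parents. By induction it visits only sets in $\mathcal S$, and it returns $\mathcal G$.

For a sink $j$, we have $\hat K_{jj,0}\ge\Lambda^{-1}-\tau\ge1/(2\Lambda)$ and $\|K_{jl}\|\le\Lambda$. Hence $\|\hat b_{jl}-b_{jl}\|\le C\tau$. □

### A.7 Proof of the Lower Bound (Theorem 4b)

**Step 1: Reduction to four nodes.** Suppose two Gaussian models in $\mathcal M(4,3,\nu,\kappa)$ have different graphs, and that the second has Kullback–Leibler divergence at most $\Delta$ from the first, for one sample.

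Let $q=\lfloor n/4\rfloor$. Model $0$ consists of $q$ copies of the first model, independent given $\xi$, together with isolated standard Gaussian nodes. Model $l$ replaces copy $l$ by the second model. Let $P_l$ be the law of $m$ samples from model $l$, and let $\mathcal G_l$ be its graph.

The events $\{\hat{\mathcal G}=\mathcal G_l\}$ with $l\ge1$ are disjoint and have total $P_0$-probability at most $\delta$. So one of them has $P_0$-probability at most $\delta/q$, while its $P_l$-probability is at least $3/4$. The data-processing inequality gives

$$m\Delta\ge\tfrac34\log(q/\delta)-\log2\ge\tfrac14\log(q/\delta)\ge\tfrac1{12}\log(n/\delta).$$

It remains to construct one pair with $\Delta\le C\nu^{4N}$ and one with $\Delta\le C\kappa^2$.

**Step 2: A nearly orthogonal polynomial matrix.** We use a Butterworth polynomial (Butterworth, 1930). Let $p(t)=\prod_z(1-t/z)$, where $z$ runs over the $N$ roots of $1+t^{2N}$ in the upper half-plane. For real $t$, we have $|p(t)|^2=1+t^{2N}$.

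Also $p(0)=1$, and $p'(0)=-\sum_z\bar z$ has positive imaginary part. Its real part is zero, because $|p|^2$ has zero derivative at $0$. Define real polynomials by $g_1+\mathrm ig_2=e^{\mathrm i\pi/4}p$. Then

$$g_1^2+g_2^2=1+t^{2N},\qquad g_l(0)=1/\sqrt2,\qquad g_l'(0)\ne0.$$

The coordinate $\xi_1$ is bounded, and it is nonconstant by (2). Hence

$$\operatorname{sd}\big(g_l(\gamma\xi_1)\big)=\gamma\,|g_l'(0)|\operatorname{sd}(\xi_1)+O(\gamma^2).$$

Take $\gamma=C_3\nu$, with $C_3$ large and then $c_0$ small. Both functions $g_l(\gamma\xi_1)$ then have standard deviation at least $2\nu$ and norm at least $1/2\ge2\kappa$. Put

$$R=\begin{pmatrix}g_1(\gamma\xi_1)&-g_2(\gamma\xi_1)\\ g_2(\gamma\xi_1)&g_1(\gamma\xi_1)\end{pmatrix},\qquad u=(\gamma\xi_1)^{2N},$$

so that $RR^\top=R^\top R=(1+u)I$.

**Step 3: The cost of orientation.** Compare the following two models on $(Y,Z)\in\mathbb R^2\times\mathbb R^2$:

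$$Y\sim\mathcal N(0,I),\quad Z=RY+\mathcal N(0,I);\qquad\qquad Z\sim\mathcal N(0,2I),\quad Y=\tfrac12R^\top Z+\mathcal N(0,\tfrac12I).$$

Their graphs are opposite, and their conditional covariances are

$$\begin{pmatrix}I&R^\top\\ R&(2+u)I\end{pmatrix},\qquad\begin{pmatrix}(1+u/2)I&R^\top\\ R&2I\end{pmatrix}.$$

As $\gamma\to0$, the eigenvalues tend uniformly to $(3\pm\sqrt5)/2$. So they lie in $[1/4,4]$ for small $c_0$, and both models belong to the class.

On this eigenvalue range, the divergence between centered Gaussians is at most a constant times the squared Frobenius distance between their covariances. Therefore $\Delta\le C\,\mathbb Eu^2\le C\nu^{4N}$.

**Step 4: The cost of edge detection.** Take the chain $1\to2\to3$ and an isolated fourth node, with standard Gaussian noise. Give both edges the function $\max(\nu,\kappa)\,(\xi_1-\mathbb E\xi_1)/\operatorname{sd}(\xi_1)$. The second model adds the edge $1\to3$ with constant weight $\kappa$, which is not irreducible. Both models belong to the class for small $c_0$, and $\Delta=\kappa^2/2$.

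Averaging the two resulting lower bounds completes the proof. □

### A.8 Algorithm 1: Sink Removal from the Precision Function

**Input:** $m$ samples of $(X,\xi)$, an orthonormal basis $\{\Psi_\alpha\}_{|\alpha|\le2N}$ with $\Psi_0=1$, and a confidence level $\delta$.

**Output:** a DAG and its edge functions.

Set $\lambda=C_1\sqrt{\log(n/\delta)/m}$ and $\tau=C_2\lambda$, with $C_1,C_2$ as in A.6. Split the sample into two halves, and write $\hat{\mathbb E}_1,\hat{\mathbb E}_2$ for their averages. Start with $S=\{1,\dots,n\}$ and repeat the following steps while $S\ne\emptyset$.

1. Form $\phi=(X_l\Psi_\alpha(\xi))_{l\in S,\,|\alpha|\le2N}$ and $\hat H=\hat{\mathbb E}_1\phi\phi^\top$.

2. For each $j\in S$, let $\hat\theta_j$ minimize $|\theta|_1$ subject to $|\hat H\theta-e_{(j,0)}|_\infty\le\lambda$. Define the vector function $\hat k_j$ by $(\hat k_j)_l=\sum_\alpha\hat\theta_{j,(l,\alpha)}\Psi_\alpha$.

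3. For $j,l\in S$, put $\hat K_{jl}=\sum_\alpha\hat K_{jl,\alpha}\Psi_\alpha$, where

$$\hat K_{jl,\alpha}=\hat{\mathbb E}_2\Big[\Psi_\alpha\Big((\hat k_j)_l+(\hat k_l)_j-(\hat k_j^\top X_S)(\hat k_l^\top X_S)\Big)\Big].$$

4. Declare $j$ a sink if $\sum_{\alpha\ne0}\hat K_{jj,\alpha}^2\le\tau^2$. Its parents are the nodes $l\in S\setminus\{j\}$ with $\|\hat K_{jl}\|>\tau$. Set $\hat b_{jl}=-\hat K_{jl}/\hat K_{jj,0}$ for these nodes, and $\hat b_{jl}=0$ for all others.

5. Remove all declared sinks from $S$.

Report failure if a step is undefined, if a round finds no sink, or if the resulting graph has a cycle.
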